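# Signs are enough: distributed differentiation of any order from binary comparisons over undirected networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-order sliding-mode distributed differentiators apply both a sign and fractional powers to the disagreement on each link. We ask whether the size of that disagreement has to be measured at all, and show that it does not. In the proposed protocol, an agent knows its own signal with its derivatives, and receives from the network only the sum of the signs of its disagreements. Suppose that the signals deviate from their average with bounded $n$-th derivative, that the undirected graph is connected at every instant, and that certain internal states start with zero sum. Then every agent obtains the average and its first $n-1$ derivatives exactly in finite time, however the graph switches. The network gains are explicit, although very conservative. For $n=2$ and a fixed graph we give much smaller ones. Comparison errors of size $\delta$, shared by both ends of a link, cause an error $O(\delta^{1-\mu/n})$ in the $\mu$-th derivative, which is the best order for sign-driven protocols. On a fixed graph, comparators with hysteresis $\delta$ attain this accuracy with $O(\delta^{-1/n})$ one-bit events per link and unit time.

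## 1. Introduction

In distributed differentiation, each agent of a network holds a time-varying signal, and all agents must estimate the average of these signals together with its derivatives. The problem extends Dynamic Average Consensus (DAC), in which linear protocols generally leave a residual error for persistently varying signals (Kia et al., 2019). The EDCHO and REDCHO protocols (Aldana-López et al., 2021, 2022) remove this error by placing the nonlinearities of Levant's differentiator (Levant, 1998, 2003) on the links.

Aldana-López et al. (2026) proved global convergence of first-order REDCHO by viewing its error as an *abstract super-twisting* system. Aldana-López (2026) extended this analysis to every order, with gains obtained by numerical optimization on a fixed graph.

The abstract super-twisting has two couplings. One is a sign-type map $\mathcal S$, which essentially only needs to be coercive. The other is the gradient of a convex potential $U$, which produces the square-root correction. The second coupling is the reason why agents must know how far they are from their neighbors. It is also the reason why the Lyapunov function depends on the graph. This suggests the question studied here: **can the agents produce the missing corrections by themselves, if the network supplies only $\mathcal S$?** Each link could then be a comparator, which reports which of two values is larger and nothing else.

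Binary relative measurements are well understood at first order. They suffice for static consensus (Chen et al., 2011; Doostmohammadian, 2020) and for computing medians and quantiles (Franceschelli et al., 2017; Zhang et al., 2019). They also suffice for exact DAC when the gain dominates the first derivatives of the signals (Chen et al., 2012; see also George and Freeman, 2019). Jafarian and De Persis (2015) use them for formations of strictly passive agents. These results do not cover a bound on a higher derivative only, under which the signals may separate at unbounded speed. To our knowledge, the existing high-order protocols for that setting all use real-valued disagreements.

In this work, we answer the question affirmatively at every order, with a time-invariant protocol that is the same for all agents. One scalar state per agent turns the signs into an approximate distance to the network minimum. Its powers provide the fractional corrections. These corrections do not sum to zero, so each agent accumulates them separately and later removes them. The general proof uses the graph only through a coercivity inequality, and therefore allows arbitrary switching among connected graphs.

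Several tools come from earlier work. The Fenchel–Young gap as a Lyapunov term is from Aldana-López et al. (2026). The weighted linear damping and the time change that removes it are from Aldana-López (2026). Combining Lyapunov terms through a maximum is a small-gain technique (Jiang et al., 1996). Recovering a magnitude from coarse measurements with an adjustable scale is the principle behind adaptive delta modulation and zooming quantizers (Brockett and Liberzon, 2000).

### 1.1 Notation

For $\alpha>0$, write $\lceil x\rfloor^\alpha=|x|^\alpha\operatorname{sign}(x)$. The set-valued sign is $\operatorname{Sign}$, with $\operatorname{Sign}(0)=[-1,1]$. Scalar functions act on vectors componentwise. The norm $\|\cdot\|$ without a subscript is the maximum norm, and $\operatorname{osc}(\mathbf x)=\max_i x_i-\min_i x_i$. Let $\mathbf 1\in\mathbb R^N$ be the all-ones vector, $\mathcal X=\mathbf 1^\perp$, and $\mathbf P=\mathbf I-\mathbf 1\mathbf 1^\top/N$. Solutions of differential inclusions are locally absolutely continuous and satisfy them almost everywhere (a.e.).

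## 2. Distributed Differentiation from Signs

Consider $N\ge2$ agents and an integer $n\ge2$. Agent $i$ knows a signal $s_i(t)$ and its first $n-1$ derivatives, which are locally absolutely continuous. The goal is to recover $\bar s=\frac1N\sum_i s_i$ and its first $n-1$ derivatives.

**Assumption 1.** For known $L>0$ and $\gamma\ge0$, and with $q(\lambda)=\prod_{r=1}^n(\lambda+\gamma r)$,
$$
\big|q(\tfrac{d}{dt})(s_i-\bar s)\big|\le L\quad\text{a.e., for every } i .
$$

Up to normalization, this is the assumption of Aldana-López (2026). For $\gamma=0$ it reads $|s_i^{(n)}-\bar s^{(n)}|\le L$.

Each agent presents one scalar $y_i(t)$ for comparison with those of its neighbors $\mathcal N_i(t)$.

**Assumption 2.** The graph $\mathcal G(t)$ is undirected, connected for every $t$, and measurable in $t$. Each link returns
$$
b_{ij}=-b_{ji}\in\operatorname{Sign}(y_i-y_j+\varepsilon_{ij}),
$$
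where the errors $\varepsilon_{ij}=-\varepsilon_{ji}$ are measurable and $|\varepsilon_{ij}|\le\delta$ for some $\delta\ge0$.

The only network information used by agent $i$ is its *vote*
$$
b_i=\sum_{j\in\mathcal N_i(t)}b_{ij}.
$$

We also need a standard local controller, which does not depend on the network. Let $\Psi:\mathbb R^n\rightrightarrows[-1,1]$ be upper semicontinuous, with nonempty compact convex values, and invariant under the dilation $w_r\mapsto\lambda^rw_r$. We require that
$$
\dot w_1\in\Psi(w_1,\dots,w_n),\qquad \dot w_r=w_{r-1}\quad(2\le r\le n)\tag{1}
$$
be globally asymptotically stable. Such maps exist for every $n$. Indeed, if $\Psi_0$ is the Filippov regularization of a quasi-continuous controller (Levant, 2005), bounded by $\alpha$, take $\Psi(w)=\Psi_0(\alpha w)/\alpha$. For $n=2$ one may use the twisting law $\Psi=-\frac23\operatorname{Sign}(w_2)-\frac13\operatorname{Sign}(w_1)$.

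The protocol is as follows, where $r=2,\dots,n$ and the map $\phi$ is specified below.

**Protocol dynamics:**
$$
\begin{aligned}
\dot\sigma_i&\in k_0\big(b_i-\phi(\sigma_i)\big)-\gamma\sigma_i,\\
\dot\eta_{i,1}&=k_1b_i-\gamma\eta_{i,1},\\
\dot\eta_{i,r}&=\eta_{i,r-1}-\gamma r\,\eta_{i,r},\\
\dot w_{i,1}&\in\Psi(w_{i,1},\dots,w_{i,n})-\gamma w_{i,1},\\
\dot w_{i,r}&=w_{i,r-1}+k_{r-1}\lceil\sigma_i\rfloor^{r-1}-\gamma r\,w_{i,r}.
\end{aligned}\tag{2}
$$
**Compared variable:**
$$
y_i=s_i-L\big(\eta_{i,n}+w_{i,n}+k_n\lceil\sigma_i\rfloor^n\big).
$$
**Differentiator outputs:**
$$
\hat s_{i,\mu}=s_i^{(\mu)}-L\,\eta_{i,n}^{(\mu)},\qquad \mu=0,\dots,n-1 .
$$

By (2), each $\eta_{i,n}^{(\mu)}$ is a fixed linear combination of states. For $\gamma=0$ it equals $\eta_{i,n-\mu}$. We consider two designs.

**Design A (any order, switching graph).** Let $\phi(\sigma)=1/N$ for $\sigma>0$, $\phi(\sigma)=-1$ for $\sigma<0$, and $\phi(0)=[-1,1/N]$. With $r=2,\dots,n$, define
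$$
\begin{gathered}
\theta_2=\frac1{16N},\qquad \theta_{r+1}=\frac{\theta_r^r}{16r},\qquad \omega=\Big(\frac{\theta_{n+1}}4\Big)^{n+1},\\
g_1=N,\qquad g_r=\frac{64\,g_{r-1}}{\theta_r^r},\\
k_1=6N,\qquad k_r=\frac{k_{r-1}}{g_r},\qquad k_0=\frac{2g_n}{\omega}.
\end{gathered}\tag{3}
$$

**Design B ($n=2$, fixed graph).** Let $\phi=\frac1{2N}\operatorname{Sign}$ and
$$
k_0=1,\qquad k_1=64N^{3/2},\qquad k_2=0.\tag{4}
$$

In both cases, solutions exist by the standard theory of upper semicontinuous inclusions (Filippov, 1988). They extend to all $t\ge0$, because (2) is triangular and $b_i,\phi,\Psi$ are bounded.

The idea of Design A is the following. The fast states $\sigma_i$ bring the compared variables close to agreement. The asymmetric leak $\phi$ selects the agreement in which the smallest $\sigma_i$ is zero. Then $Lk_n\sigma_i^n$ approximates the height of $s_i-L(\eta_{i,n}+w_{i,n})$ above its network minimum, and the lower powers of $\sigma_i$ are fractional powers of that height.

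These corrections enter the chain $w$, which $\Psi$ empties once they stop. The rest of the system sees $\Psi$ as one more bounded disturbance. The outputs use only the chain $\eta$, which integrates zero-sum votes and therefore preserves the average.

**Remark 1.** Simply deleting the square root from first-order REDCHO does not work. For two agents, the disagreement would obey $\ddot z+2\gamma\dot z+\gamma^2z=-\kappa\operatorname{sign}(z)+d$, where $\kappa>0$ and $d$ is determined by the signals. Every periodic solution of $\ddot z=-\kappa\operatorname{sign}(z)$ solves this equation with $d=2\gamma\dot z+\gamma^2z$. This disturbance is admissible when the amplitude is small.

The main result is the following.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Use Design A, or Design B if $n=2$ and the graph is fixed. There is a constant $c$, depending only on $N$, $n$ and $\Psi$, with the following property. For every solution of (2), from any initial condition, there is a finite $T$ such that*
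$$
\big|\hat s_{i,\mu}(t)-\bar s^{(\mu)}(t)-\beta^{(\mu)}(t)\big|\le c\,L^{\mu/n}\delta^{1-\mu/n}\tag{5}
$$
*for all $t\ge T$, all $i$, and $\mu=0,\dots,n-1$. Here $\beta=-\frac LN\sum_i\eta_{i,n}$ solves $q(\frac d{dt})\beta=0$. It vanishes identically if $\sum_i\eta_{i,r}(0)=0$ for all $r$. If $\gamma>0$, it decays exponentially, with its derivatives, for every initial condition.*

In particular, with ideal comparisons and $\eta_{i,r}(0)=0$, all outputs are exact after a finite time.

To obtain the error system, stack the agents' variables into $\boldsymbol\sigma,\boldsymbol\eta_r,\mathbf w_r,\mathbf b,\mathbf y,\mathbf s\in\mathbb R^N$. Set $\boldsymbol\xi_n=\mathbf s/L$ and $\boldsymbol\xi_{r-1}=\dot{\boldsymbol\xi}_r+\gamma r\boldsymbol\xi_r$ for $r=n,\dots,1$. Assumption 1 says that $\|\mathbf P\boldsymbol\xi_0\|\le1$. The errors $\mathbf e_r=\mathbf P(\boldsymbol\xi_r-\boldsymbol\eta_r-\mathbf w_r)$ satisfy
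$$
\begin{aligned}
\dot{\mathbf e}_1&=k_1(-\mathbf b+\mathbf d)-\gamma\mathbf e_1,\\
\dot{\mathbf e}_r&=\mathbf e_{r-1}-k_{r-1}\mathbf P\lceil\boldsymbol\sigma\rfloor^{r-1}-\gamma r\,\mathbf e_r,\\
\dot{\boldsymbol\sigma}&\in k_0(\mathbf b-\phi(\boldsymbol\sigma))-\gamma\boldsymbol\sigma,\\
\mathbf P\mathbf y&=L\big(\mathbf e_n-k_n\mathbf P\lceil\boldsymbol\sigma\rfloor^n\big).
\end{aligned}\tag{6}
$$
Here $\mathbf d=\mathbf P(\boldsymbol\xi_0-\boldsymbol\psi)/k_1$, where $\boldsymbol\psi\in[-1,1]^N$ collects the selections of $\Psi$. Thus
$$
\mathbf d\in\mathcal X,\qquad\|\mathbf d\|\le3/k_1,\qquad\|\mathbf d\|_2\le2\sqrt N/k_1.\tag{7}
$$
Theorem 1 is proved in Section 4, after the study of a version of (6) in which no graph appears.

## 3. Abstract Sign-Driven Chain

Throughout this section, $\phi$ and all constants are those of Design A. For $\mathbf x_1,\dots,\mathbf x_n\in\mathcal X$ and $\boldsymbol\sigma\in\mathbb R^N$, consider
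$$
\begin{aligned}
\dot{\mathbf x}_1&=-\mathbf b+\mathbf d-\gamma\mathbf x_1,\\
\dot{\mathbf x}_r&=g_r\big(\mathbf x_{r-1}-\mathbf P\lceil\boldsymbol\sigma\rfloor^{r-1}\big)-\gamma r\,\mathbf x_r\qquad(2\le r\le n),\\
\dot{\boldsymbol\sigma}&=k_0(\mathbf b-\mathbf f)-\gamma\boldsymbol\sigma,\qquad f_i\in\phi(\sigma_i).
\end{aligned}\tag{8}
$$
For $1\le r\le n$, define
$$
\mathbf u_r=\mathbf x_r-(\min_i x_{r,i})\mathbf 1,\qquad \mathbf a_r=\mathbf u_r^{1/r}.
$$
Also set $\mathbf a_{n+1}=\boldsymbol\sigma$ and $\mathbf z=\mathbf u_n-\lceil\boldsymbol\sigma\rfloor^n$. Each $\mathbf u_r$ is nonnegative and has a zero entry.

**Assumption 3.** The inputs $\mathbf b,\mathbf d$ are measurable with values in $\mathcal X$. For some $\Delta\ge0$ and almost every $t$,
$$
\|\mathbf b\|\le N,\qquad\|\mathbf d\|\le\frac1{2N},\qquad\langle\mathbf b,\mathbf z\rangle\ge\operatorname{osc}(\mathbf z)-\Delta .
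$$

For $\Delta=0$, the last inequality is the coercivity condition on $\mathcal S$ in the abstract super-twisting, written in another norm.

**Theorem 2.** *Let Assumption 3 hold and $\gamma\ge0$. Along every solution of (8), the positive definite function $V$ defined in (10) below satisfies*
$$
V(t)\le\max\big\{V(0)-t,\ (\Delta/\omega)^{1/n}\big\}.
$$
*In particular, if $\Delta=0$, the state is zero for $t\ge V(0)$.*

### 3.1 Lyapunov function candidate

We use one term for the size of $\mathbf x_1$ and one for each mismatch $\mathbf a_r-\mathbf a_{r-1}$. Lemma 1 shows that these terms bound the state. Lemma 2 shows that the votes and the leak together control all of $\mathbf z$, including its common component. Section 3.2 then proves that the largest term always decreases.

For $u=a^n$ with $a\ge0$, consider the Fenchel–Young gap
$$
F(u,\sigma)=\frac n{n+1}u^{\frac{n+1}n}+\frac{|\sigma|^{n+1}}{n+1}-u\sigma=\int_a^\sigma\big(\lceil\tau\rfloor^n-a^n\big)\,d\tau .
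$$
The integrand is increasing, and its absolute value is at least $2^{1-n}|\tau-a|^n$. Since $2^{1-n}/(n+1)\ge4^{-(n+1)}$,
$$
\Big(\frac{|\sigma-a|}4\Big)^{n+1}\le F(u,\sigma)\le|\sigma-a|\,\big|u-\lceil\sigma\rfloor^n\big|.\tag{9}
$$
Define
$$
\begin{aligned}
W_1&=\max_i\,(x_{1,i}+\sigma_i/k_0),\\
W_r&=\operatorname{osc}(\mathbf a_r^r-\mathbf a_{r-1}^r)\qquad(2\le r\le n),\\
W_{n+1}&=\sum_iF(u_{n,i},\sigma_i),
\end{aligned}
$$
and
$$
V=\max\left\{2NW_1,\ \max_{2\le r\le n}\frac{W_r^{1/r}}{\theta_r},\ \Big(\frac{W_{n+1}}\omega\Big)^{\frac1{n+1}}\right\}.\tag{10}
$$
This function is continuous and nonnegative. It is homogeneous of degree one when $\mathbf x_r$ has weight $r$ and $\boldsymbol\sigma$ has weight one.

**Lemma 1.** *For $1\le r\le n$,*
$$
\|\boldsymbol\sigma-\mathbf a_r\|\le2\theta_{r+1}V,\qquad\|\mathbf a_r\|\le V,\qquad\|\boldsymbol\sigma\|\le V .
$$
*Consequently, $V$ is positive definite and radially unbounded.*

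*Proof.* For $2\le r\le n$, let $\mathbf v=\mathbf a_r^r-\mathbf a_{r-1}^r$. Both vectors in this difference are nonnegative and have a zero entry. Hence
$$
\max_iv_i\ge0\ge\min_iv_i,\tag{11}
$$
so $\|\mathbf v\|\le W_r$. Since $|a-a'|^r\le|a^r-a'^r|$ for $a,a'\ge0$, we obtain
$$
\|\mathbf a_r-\mathbf a_{r-1}\|\le\theta_rV .
$$
By (9), this also holds for $r=n+1$. Summing and using $\theta_{r+1}\le\theta_r/2$ proves the first claim. It also gives $\|\mathbf a_r-\mathbf a_1\|\le2\theta_2V\le V/16$ for all $r\le n+1$.

Since $\mathbf x_1$ has zero sum and $k_0\ge8N$,
$$
\|\mathbf a_1\|=\operatorname{osc}(\mathbf x_1)\le N\max_ix_{1,i}\le\frac V2+\frac{\|\boldsymbol\sigma\|}8 .
$$
Therefore $\|\boldsymbol\sigma\|\le\frac9{16}V+\frac18\|\boldsymbol\sigma\|$, which implies $\|\boldsymbol\sigma\|\le V$. Then $\|\mathbf a_r\|\le(\frac12+\frac18+\frac1{16})V\le V$. Finally, $\|\mathbf x_r\|\le\operatorname{osc}(\mathbf x_r)=\|\mathbf a_r\|^r\le V^r$. ∎

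**Lemma 2.** *If $f_i\in\phi(\sigma_i)$ for all $i$, then*
$$
\operatorname{osc}(\mathbf z)-\langle\mathbf z,\mathbf f\rangle\ge\|\mathbf z\|/N .
$$

*Proof.* For every $i$ we have $z_if_i\le z_i/N$. Indeed, equality holds if $\sigma_i>0$. Otherwise $z_i\ge0$ and $f_i\le1/N$.

Choose $j$ with $u_{n,j}=0$, so that $z_j=-\lceil\sigma_j\rfloor^n$. Then $z_jf_j=-z_j$ if $z_j>0$, and $z_jf_j=z_j/N$ if $z_j\le0$. Using $z_i\le z_j+\operatorname{osc}(\mathbf z)$ for $i\ne j$, we get in both cases
$$
\langle\mathbf z,\mathbf f\rangle\le\frac{N-1}N\big(z_j+\operatorname{osc}(\mathbf z)\big)+z_jf_j\le\frac{N-1}N\operatorname{osc}(\mathbf z)-\frac{|z_j|}N .
$$
The claim follows from $\|\mathbf z\|\le|z_j|+\operatorname{osc}(\mathbf z)$. ∎

### 3.2 Convergence of the abstract chain

To prove Theorem 2, it suffices to show that
$$
\dot V+\gamma V\le-1\quad\text{a.e. on }\{t:\omega V(t)^n>\Delta\}.\tag{12}
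$$

**Regularity.** Solutions of (8) are locally Lipschitz. So are the $\mathbf u_r$ and the $W_r$ along them, because $F$ and $u\mapsto u^{r/(r-1)}$ are continuously differentiable. Where $V>0$, a term with $W_r=0$ is locally inactive in (10), so $V$ is locally Lipschitz there.

At almost every time, all these functions are differentiable. The derivative of a finite maximum or minimum then equals that of any member attaining it. Fix such a time $t_0$, at which (8) and Assumption 3 hold and $\omega V(t_0)^n>\Delta$.

**Normalization.** Let $\lambda(t)=e^{\gamma(t-t_0)}/V(t_0)$ and $d\tau=\lambda\,dt$. In the time $\tau$, the variables $\lambda^r\mathbf x_r$ and $\lambda\boldsymbol\sigma$ satisfy (8) with $\gamma=0$. Their Lyapunov function is $\lambda V$, whose $\tau$-derivative is $\dot V+\gamma V$, and $\Delta$ becomes $\lambda^n\Delta$. We may thus assume that, at the time considered,
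$$
\gamma=0,\qquad V=1,\qquad\Delta<\omega .
$$

By Lemma 1, $\operatorname{osc}(\dot{\mathbf x}_r)\le3g_r$ for $r\ge2$. Also $\operatorname{osc}(\dot{\mathbf x}_1)\le2N+1/N\le3g_1$. Each entry of $\dot{\mathbf u}_r$ is a difference of two entries of $\dot{\mathbf x}_r$, so
$$
\|\dot{\mathbf u}_r\|\le3g_r\qquad(1\le r\le n).\tag{13}
$$
We distinguish which term attains the maximum in (10).

**Case 1: $W_1=1/(2N)$.** Let $i$ attain the maximum in $W_1$. Since $\min_jx_{1,j}\le0$,
$$
a_{1,i}\ge x_{1,i}\ge\frac1{2N}-\frac1{k_0}\ge\frac3{8N}.
$$
Lemma 1 gives $\sigma_i\ge a_{1,i}-1/(8N)>0$, so $f_i=1/N$. The votes cancel in the derivative:
$$
\dot W_1=(-b_i+d_i)+(b_i-f_i)\le-\frac1{2N}.
$$
Hence $\dot V\le-1$.

**Case 2: $W_r=\theta_r^r$ for some $2\le r\le n$.** Let $i$ and $j$ attain the maximum and the minimum of
$$
\mathbf v=\mathbf a_r^r-\mathbf a_{r-1}^r=\mathbf u_r-\mathbf u_{r-1}^{r/(r-1)} .
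$$
For any vector $\mathbf h$, write $[\mathbf h]=h_i-h_j$. Multiples of $\mathbf 1$ do not affect this bracket. Therefore,
$$
\dot W_r=g_r\big[\mathbf a_{r-1}^{r-1}-\mathbf a_r^{r-1}\big]+g_r\big[\mathbf a_r^{r-1}-\lceil\boldsymbol\sigma\rfloor^{r-1}\big]-\Big[\frac d{dt}\mathbf u_{r-1}^{r/(r-1)}\Big].
$$

For $0\le a'\le a\le1$ we have $a^r-a'^r\le2(a^{r-1}-a'^{\,r-1})$. Since $v_i\ge0\ge v_j$ by (11), the first bracket is at most $-(v_i-v_j)/2=-\theta_r^r/2$.

The map $\lceil\cdot\rfloor^{r-1}$ is $(r-1)$-Lipschitz on $[-1,1]$. By Lemma 1, the second bracket is at most $4(r-1)\theta_{r+1}\le\theta_r^r/4$.

The map $u\mapsto u^{r/(r-1)}$ is 2-Lipschitz on $[0,1]$. By (13), the third bracket has absolute value at most $12g_{r-1}$.

Combining these bounds with (3),
$$
\dot W_r\le-\tfrac14g_r\theta_r^r+12g_{r-1}=-4g_{r-1}.
$$
Since $r\theta_r^r\le1$, it follows that $\dot V=\dot W_r/(r\theta_r^r)\le-1$.

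**Case 3: $W_{n+1}=\omega$.** Differentiating $F$ gives
$$
\dot W_{n+1}=\langle\mathbf a_n-\boldsymbol\sigma,\dot{\mathbf u}_n\rangle-k_0\langle\mathbf z,\mathbf b-\mathbf f\rangle .
$$
Note that $\theta_{n+1}\le\theta_3=2^{-13}N^{-2}$. By Lemma 1 and (13), the first term is at most $6N\theta_{n+1}g_n\le g_n$.

The upper bound in (9) and Lemma 1 give $\omega\le2N\theta_{n+1}\|\mathbf z\|$, so $\|\mathbf z\|/N\ge2\omega$. Assumption 3 and Lemma 2 now yield
$$
\langle\mathbf z,\mathbf b-\mathbf f\rangle\ge\|\mathbf z\|/N-\Delta\ge\omega .
$$
Thus $\dot W_{n+1}\le g_n-k_0\omega=-g_n$. Since $(n+1)\omega\le1$, we obtain $\dot V=\dot W_{n+1}/((n+1)\omega)\le-1$.

This establishes (12) and Theorem 2. ∎

## 4. Proof of the Main Result

Let $\rho=(\delta/L)^{1/n}$. Below, $C,K,K'$ denote constants that depend only on $N,n,\Psi$, and $C$ may change from line to line.

For each design, we first find a continuous positive definite function $V$ of $(\mathbf e_1,\dots,\mathbf e_n,\boldsymbol\sigma)$, homogeneous of degree one, such that
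$$
V(t)\le\max\{V(0)-t,\ K\rho\}.\tag{14}
$$
We then deduce (5) from (14).

### 4.1 Design A

The variables $\mathbf x_r=\mathbf e_r/k_r$ turn (6) into (8). By (7), $\|\mathbf d\|\le1/(2N)$. Antisymmetry of the link readings gives $\mathbf b\in\mathcal X$, and clearly $\|\mathbf b\|\le N$.

On each link, $b_{ij}(y_i-y_j)\ge|y_i-y_j|-2\delta$. There are at most $N^2/2$ links, and some path joins a largest and a smallest entry of $\mathbf y$. Hence
$$
\langle\mathbf b,\mathbf y\rangle=\sum_{\text{links }\{i,j\}}b_{ij}(y_i-y_j)\ge\operatorname{osc}(\mathbf y)-N^2\delta .
$$
By (6), $\mathbf y$ and $Lk_n\mathbf z$ differ by a multiple of $\mathbf 1$. Assumption 3 therefore holds with $\Delta=N^2\delta/(Lk_n)$. Theorem 2 gives (14) with $K=(N^2/(k_n\omega))^{1/n}$.

### 4.2 Design B

First let $\gamma=\delta=0$. With $\mathbf x=\mathbf e_2/k_1$ and $\mathbf p=\mathbf e_1/k_1$, system (6) becomes
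$$
\dot{\mathbf x}=\mathbf p-\mathbf P\boldsymbol\sigma,\qquad\dot{\mathbf p}=-\mathbf b+\mathbf d,\qquad\dot{\boldsymbol\sigma}=\mathbf b-\frac{\boldsymbol\nu}{2N}.\tag{15}
$$
Here $b_{ij}\in\operatorname{Sign}(x_i-x_j)$, $\boldsymbol\nu\in\operatorname{Sign}(\boldsymbol\sigma)$, and $\mathbf d\in\mathcal X$ satisfies $\|\mathbf d\|_2\le1/(32N)$. We regard (15) as an autonomous inclusion in which $\mathbf d$ ranges over this ball.

Let $J=\sum_{\text{links}}|x_i-x_j|$. Then $\langle\mathbf b,\mathbf x\rangle=J$, and $\dot J=\langle\mathbf b,\dot{\mathbf x}\rangle$ a.e. Since $\mathbf x$ has zero sum,
$$
\|\mathbf x\|_2\le\|\mathbf x\|_1\le\tfrac N2\operatorname{osc}(\mathbf x)\le\tfrac N2J .\tag{16}
$$
As in Lyapunov analyses of the twisting controller (Santiesteban et al., 2010), we combine an energy with a cross term:
$$
E=J+\tfrac12\|\mathbf p\|_2^2+\tfrac12\|\boldsymbol\sigma\|_2^2,\qquad Z=-\langle\mathbf x,\mathbf p+2\boldsymbol\sigma\rangle .
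$$
The votes cancel in $\dot E$, which leaves
$$
\dot E=-\frac{\|\boldsymbol\sigma\|_1}{2N}+\langle\mathbf p,\mathbf d\rangle .
$$
Using (16), we also have
$$
\begin{aligned}
\dot Z&=-\|\mathbf p\|_2^2-\langle\mathbf p,\boldsymbol\sigma\rangle+2\|\mathbf P\boldsymbol\sigma\|_2^2-J+\tfrac1N\langle\mathbf x,\boldsymbol\nu\rangle-\langle\mathbf x,\mathbf d\rangle\\
&\le-\tfrac12\|\mathbf p\|_2^2+\tfrac52\|\boldsymbol\sigma\|_2^2-\tfrac12J+\tfrac1{64}J\\
&\le-\tfrac{31}{64}E+3\|\boldsymbol\sigma\|_2^2 .
\end{aligned}
$$

Set $Q=2N(2E)^{3/2}+Z$. By (16), $|Z|\le\frac34N(2E)^{3/2}$, so $Q$ is positive definite and radially unbounded. Since $\|\mathbf p\|_2$ and $\|\boldsymbol\sigma\|_2$ are at most $\sqrt{2E}$,
$$
\dot Q=6N\sqrt{2E}\,\dot E+\dot Z\le-3\|\boldsymbol\sigma\|_2^2+\tfrac38E+\dot Z\le-\tfrac7{64}E .
$$
Hence (15) is globally asymptotically stable. It is homogeneous of degree $-1$ with weights $2,1,1$. Lemma 3 in the Appendix provides a function $V$ of degree one with $\dot V\le-2$ away from the origin.

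There is $\delta_0>0$ such that $\dot V\le-1$ still holds on $\{V=1\}$ when errors of size at most $\delta_0$ are added to the differences $x_i-x_j$ inside the signs. Otherwise, take violating points and velocities with errors tending to zero. By compactness and closedness of the graph of $\operatorname{Sign}$, a limit would be a velocity of (15) with $\dot V\ge-1$, a contradiction.

By homogeneity, $\dot V\le-1$ whenever $\delta/(Lk_1)<\delta_0V^2$. The terms in $\gamma$ add $-\gamma V$, by Euler's identity. This proves (14). There are finitely many graphs on $N$ nodes, so the constants can be chosen to depend only on $N$.

### 4.3 Removal of the corrections and output errors

By (14) and homogeneity, after a finite time
$$
\|\boldsymbol\sigma\|\le C\rho,\qquad\|\mathbf e_r\|\le C\rho^r .
$$
Let $H$ be the function that Lemma 3 provides for (1). Along the chain $w$ of agent $i$, wherever $H>0$,
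$$
\dot H\le-2-\gamma H+C\sum_{r=2}^n\Big(\frac{|\sigma_i|}H\Big)^{r-1}.
$$
From that time on, $\dot H\le-1$ whenever $H>K'\rho$, for a suitable $K'$. Thus $\|\mathbf w_r\|\le C\rho^r$ after a further finite time. This includes the case $\rho=0$.

Now set $\mathbf h_r=\mathbf P(\boldsymbol\xi_r-\boldsymbol\eta_r)=\mathbf e_r+\mathbf P\mathbf w_r$. Eventually $\|\mathbf h_r\|\le C\rho^r$. Moreover,
$$
\|\dot{\mathbf h}_1+\gamma\mathbf h_1\|\le1+k_1N,\qquad\dot{\mathbf h}_r=\mathbf h_{r-1}-\gamma r\,\mathbf h_r\quad(r\ge2).\tag{17}
$$
If $\gamma>0$, then (17) also gives $\|\mathbf h_r\|\le C\gamma^{-r}$ eventually. With the convention $1/0=\infty$, in all cases we eventually have
$$
\|\mathbf h_r\|\le C\min\{\rho,1/\gamma\}^r .
$$

By (17), for $\mu\le n-1$ the derivative $\mathbf h_n^{(\mu)}$ is a combination of the vectors $\gamma^j\mathbf h_{n-\mu+j}$, $0\le j\le\mu$, with coefficients depending only on $n$ and $\mu$. Hence $\|\mathbf h_n^{(\mu)}\|\le C\rho^{n-\mu}$. The identity
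$$
\hat s_{i,\mu}-\bar s^{(\mu)}-\beta^{(\mu)}=L\,h_{n,i}^{(\mu)}
$$
proves (5).

Finally, since $\sum_ib_i=0$, the averages of the $\eta_{i,r}$ obey the linear chain in (2) with zero input. Its characteristic polynomial is $q$, which gives the statements on $\beta$. This completes the proof of Theorem 1. ∎

## 5. Event-Triggered Protocols

An ideal comparator may switch infinitely often. We therefore fix the graph and give each comparator a hysteresis $\delta>0$. Each link stores a bit $b_{ij}=-b_{ji}\in\{-1,1\}$, initialized in $\operatorname{Sign}(y_i(0)-y_j(0))$. With $\tau_0^{ij}=0$, the bit is reversed at the times
$$
\tau_{k+1}^{ij}=\inf\big\{t>\tau_k^{ij}:\ b_{ij}(\tau_k^{ij})\,\big(y_i(t)-y_j(t)\big)\le-\delta\big\}.\tag{18}
$$
The agents receive no new information between these events.

**Theorem 3.** *Let Assumption 1 hold and let the graph be fixed, undirected and connected. Use Design A, or Design B if $n=2$, with the rule (18). Then:*

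1. *Every solution has a strictly positive minimum inter-event time on each link, over $[0,\infty)$.*
2. *The conclusions of Theorem 1 hold.*
3. *There is $c'>0$, depending only on $N,n,\Psi$, such that all events after a finite time satisfy*
$$
\tau_{k+1}^{ij}-\tau_k^{ij}\ge\frac{c'}{\gamma+(L/\delta)^{1/n}} .
$$

*Proof.* The rule keeps $b_{ij}(y_i-y_j)\ge-\delta$, so Assumption 2 holds with $\varepsilon_{ij}=\delta b_{ij}$. Hence (14) holds as long as the solution is defined.

Differentiating the last line of (6) gives, with a componentwise product and $f_i\in\phi(\sigma_i)$,
$$
\Big(\frac d{dt}+\gamma n\Big)\mathbf P\mathbf y=L\Big(\mathbf e_{n-1}-k_{n-1}\mathbf P\lceil\boldsymbol\sigma\rfloor^{n-1}-nk_nk_0\mathbf P\big(|\boldsymbol\sigma|^{n-1}(\mathbf b-\mathbf f)\big)\Big).
$$
The norm of the right-hand side is at most $CLV^{n-1}$.

Between two consecutive reversals, $y_i-y_j$ crosses the whole interval $[-\delta,\delta]$. Inside that interval, its speed is at most $CL\bar V^{n-1}+\gamma n\delta$, where $\bar V$ bounds $V$ between the two reversals. Therefore, for $k\ge1$,
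$$
\tau_{k+1}^{ij}-\tau_k^{ij}\ge\frac{2\delta}{CL\bar V^{n-1}+\gamma n\delta}.
$$
Also $\tau_1^{ij}>0$ by continuity. Taking $\bar V=\max\{V(0),K\rho\}$ proves item 1. Events thus cannot accumulate, the solution is defined for all $t\ge0$, and item 2 follows.

For $t\ge V(0)$ we may take $\bar V=K\rho$. Since $L\rho^{n-1}=\delta/\rho$, this proves item 3. ∎

The exponents in (5) cannot be improved under the errors allowed by Assumption 2. The proof is the classical indistinguishability argument for differentiators (Levant, 1998). Call a protocol *sign-driven* if $y_i-s_i$ and $\hat s_{i,\mu}-s_i^{(\mu)}$ are generated by dynamics whose only inputs are the link readings, and if its solutions exist for all $t\ge0$.

**Proposition 1.** *Let $\gamma=0$, $\delta>0$ and $0\le\mu\le n-1$. For every sign-driven protocol, connected graph and initial state, there are signals and errors satisfying Assumptions 1 and 2, and a corresponding solution, for which*
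$$
\limsup_{t\to\infty}\big|\hat s_{2,\mu}(t)-\bar s^{(\mu)}(t)\big|\ge\frac1N\,L^{\mu/n}\delta^{1-\mu/n}.
$$

*Proof.* Take a solution for zero signals and zero errors, and let $\Omega=(L/\delta)^{1/n}$. Replace $s_1$ by $\pm\delta\sin(\Omega t)$, and set $\varepsilon_{1j}=-s_1$ on the links of agent 1. Both choices are admissible. The arguments of all comparators are unchanged, so the same readings and internal states form a solution in both cases.

Agent 2 therefore has the same output in both cases, whereas the two values of $\bar s^{(\mu)}$ differ by a sinusoid of amplitude $2\delta\Omega^\mu/N$. In one of the cases, the upper limit of the error is at least half of this amplitude. ∎

## 6. Discussion

The closest guarantees are those of Aldana-López et al. (2026) and Aldana-López (2026). They use real-valued disagreements, a fixed graph, and gains found by numerical optimization. Design A gives global convergence at every order from the votes alone, with explicit network gains that serve for all switching signals. It uses $2n+1$ states per agent instead of $n$. Because the protocol is different, our result does not decide whether REDCHO itself tolerates switching.

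A simpler sign-based scheme runs a first-order sliding-mode DAC and differentiates its result locally. Its gain must dominate the differences $\dot s_i-\dot{\bar s}$. Under Assumption 1 these can be of order $L/\gamma^{n-1}$ when $\gamma>0$, and they have no a priori bound when $\gamma=0$. The gains (3) and (4) do not depend on $\gamma$.

The trigger of Aldana-López et al. (2026) fires whenever an agent's estimate moves by about $\delta$. If the average is a ramp, its event rate is therefore of order $|\dot{\bar s}|/\delta$. For $n=2$, Theorem 3 gives the same orders of accuracy with a rate $O(\gamma+\sqrt{L/\delta})$, whatever the speed of the average. The two rules need different hardware: theirs monitors local variables and transmits real numbers, whereas (18) needs a comparator on each link.

Both ends of a link must see the same bit, since this is what preserves the average. The constants $c$ and $c'$ are not computed, because the proofs use a converse Lyapunov theorem. As in REDCHO, the outputs use the derivatives of the local signal.

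## 7. Example

Take $n=2$, $\gamma=0$, five agents on a ring, and
$$
s_i(t)=s_*(t)+\alpha_it+\sin(\Omega_it),\qquad|\Omega_i|\le1 .
$$
The smooth common signal $s_*$ and the slopes $\alpha_i$ are arbitrary. Assumption 1 holds with $L=2$. No first-order sign protocol with a fixed gain covers this family, because the slopes have no common bound.

Design B gives $k_0=1$, $k_1\approx715.5$, $k_2=0$ and $\phi=0.1\operatorname{Sign}$. With the twisting law for $\Psi$, each agent runs five integrators and three relays, and computes no power. With zero initial states and ideal comparisons, Theorem 1 gives $\hat s_{i,0}=\bar s$ and $\hat s_{i,1}=\dot{\bar s}$ after a finite time.

If the ring is replaced by a switching connected graph, Design A gives the same conclusion. However, for $n=2$ its formulas yield $k_0=2^{60}N^9$, which is about $2\times10^{24}$ here. Thus (3) certifies that suitable gains exist, but it is not a practical tuning rule. All these values come from the formulas; no simulations were run.

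## 8. Conclusions

On connected undirected networks, distributed differentiation of any order does not require measuring the size of any disagreement. The sign coupling suffices to generate the remaining corrections locally. The resulting protocol is exact in finite time under zero-sum initialization, tolerates arbitrary switching among connected graphs, and has the best order of accuracy among sign-driven protocols. Moderate gains for $n\ge3$ or for switching graphs remain to be found.

## Appendix A. Auxiliary Results

Given weights $r_1,\dots,r_m\ge1$, let $\Lambda_\lambda=\operatorname{diag}(\lambda^{r_1},\dots,\lambda^{r_m})$. A function $H$ is homogeneous of degree $k$ if $H(\Lambda_\lambda x)=\lambda^kH(x)$ for all $\lambda>0$. An inclusion $\dot x\in G(x)$ is homogeneous of degree $-1$ if $G(\Lambda_\lambda x)=\lambda^{-1}\Lambda_\lambda G(x)$. Stability of an inclusion always refers to all of its solutions.

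**Lemma 3.** *Let $G$ be upper semicontinuous with nonempty compact convex values. Suppose that $\dot x\in G(x)$ is homogeneous of degree $-1$ and globally asymptotically stable. Then there is a continuous positive definite function $H$, homogeneous of degree one and continuously differentiable for $x\ne0$, such that*
$$
\langle\nabla H(x),v\rangle\le-2\qquad(x\ne0,\ v\in G(x)).
$$
*Moreover, for some $C$ and all $x\ne0$,*
$$
|x_j|\le CH^{r_j},\qquad|\partial_jH|\le CH^{1-r_j},\qquad\sum_jr_jx_j\,\partial_jH=H .
$$

*Proof.* The converse Lyapunov theorem for homogeneous inclusions (Bernuau et al., 2014) applies under these hypotheses. For some $k>1$, it gives a positive definite $H_0$, homogeneous of degree $k$ and smooth away from the origin, with $\langle\nabla H_0,v\rangle\le-R(x)$ for $v\in G(x)$. Here $R$ is continuous, positive away from the origin, and homogeneous of degree $k-1$.

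By compactness of $\{H_0=1\}$, a large multiple of $H_0^{1/k}$ satisfies the first inequality. The two bounds follow by scaling from $\{H=1\}$, and the last relation is Euler's identity. ∎

## References

Aldana-López, R. (2026). Abstract homogeneous chains: a Lyapunov framework for high-order sliding modes in multi-agent systems. arXiv:2609.12250.

Aldana-López, R., Aragüés, R., and Sagüés, C. (2021). EDCHO: High order exact dynamic consensus. *Automatica*, 131.

Aldana-López, R., Aragüés, R., and Sagüés, C. (2022). REDCHO: Robust exact dynamic consensus of high order. *Automatica*, 141.

Aldana-López, R., Pérez-Salesa, I., Gómez-Gutiérrez, D., Aragüés, R., and Sagüés, C. (2026). Super-twisting over networks: A Lyapunov approach for distributed differentiation. arXiv:2602.01857.

Bernuau, E., Efimov, D., Perruquetti, W., and Polyakov, A. (2014). On homogeneity and its application in sliding mode control. *J. Franklin Inst.*, 351.

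Brockett, R.W. and Liberzon, D. (2000). Quantized feedback stabilization of linear systems. *IEEE Trans. Autom. Control*, 45.

Chen, F., Cao, Y., and Ren, W. (2012). Distributed average tracking of multiple time-varying reference signals with bounded derivatives. *IEEE Trans. Autom. Control*, 57.

Chen, G., Lewis, F.L., and Xie, L. (2011). Finite-time distributed consensus via binary control protocols. *Automatica*, 47.

Doostmohammadian, M. (2020). Single-bit consensus with finite-time convergence: Theory and applications. arXiv:2001.00141.

Filippov, A.F. (1988). *Differential Equations with Discontinuous Righthand Sides*. Kluwer.

Franceschelli, M., Giua, A., and Pisano, A. (2017). Finite-time consensus on the median value with robustness properties. *IEEE Trans. Autom. Control*, 62.

George, J. and Freeman, R.A. (2019). Robust dynamic average consensus algorithms. *IEEE Trans. Autom. Control*, 64.

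Jafarian, M. and De Persis, C. (2015). Formation control using binary information. *Automatica*, 53.

Jiang, Z.-P., Mareels, I.M.Y., and Wang, Y. (1996). A Lyapunov formulation of the nonlinear small-gain theorem for interconnected ISS systems. *Automatica*, 32.

Kia, S.S., Van Scoy, B., Cortés, J., Freeman, R.A., Lynch, K.M., and Martínez, S. (2019). Tutorial on dynamic average consensus. *IEEE Control Syst. Mag.*, 39.

Levant, A. (1998). Robust exact differentiation via sliding mode technique. *Automatica*, 34.

Levant, A. (2003). Higher-order sliding modes, differentiation and output-feedback control. *Int. J. Control*, 76.

Levant, A. (2005). Quasi-continuous high-order sliding-mode controllers. *IEEE Trans. Autom. Control*, 50.

Santiesteban, R., Fridman, L., and Moreno, J.A. (2010). Finite-time convergence analysis for "twisting" controller via a strict Lyapunov function. *Proc. Int. Workshop on Variable Structure Systems*.

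Zhang, J., You, K., and Başar, T. (2019). Distributed discrete-time optimization in multiagent networks using only sign of relative state. *IEEE Trans. Autom. Control*, 64.
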